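# Sharp Conditions on Kernels and Error Bounds for Smoothing by Infimal Convolution

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the smoothing of a convex-composite function $\phi=f\circ G$ in finite dimensions by infimal convolution of $f$ with a differentiable, supercoercive, convex kernel. Burke and Hoheisel proved graph convergence of the smoothed gradients to the subdifferential in the convex case, and locally in the composite case when $G$ is $C^{1,1}$ and the basic constraint qualification holds. We replace this qualification by an error bound for the epigraph of $\phi$. Let the error bound have modulus $\psi$, and let $G'$ have modulus of continuity $\mu$, both concave. We prove that the gradient graphs converge locally to the closure of the graph of $\partial\phi$ for all such pairs $(f,G)$ if and only if $\psi(r\mu(r))=o(r)$ and the kernel satisfies an angle condition at infinity. For Hölder moduli the closure is not needed. In particular, for such kernels and $C^{1,1}$ maps, every Hölder error bound with exponent greater than $1/2$ suffices, although multipliers need not exist, while the exponent $1/2$ does not. For the Moreau envelope and Hölder moduli we determine the worst-case rate of convergence. We also characterize the pairs for which graph convergence holds with every kernel.

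**Keywords** Infimal convolution · Smoothing · Convex-composite · Gradient consistency · Hölder error bound · Attouch's theorem

**Mathematics Subject Classification (2020)** 49J52 · 49J53 · 90C26 · 90C31 · 90C46

## 1 Introduction

Infimal convolution with a smooth kernel turns a closed proper convex function into a differentiable one. The quadratic kernel gives the envelope of Moreau [15], and more general kernels were investigated by Strömberg [19], Beck and Teboulle [4], and Burke and Hoheisel [6, 7]. The construction also applies to a *convex-composite* function $\phi=f\circ G$, where $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex and $G:\mathbb R^p\to\mathbb R^n$ is continuously differentiable. Given a differentiable, supercoercive, convex kernel $\omega$, one sets

$$\phi_\lambda(x):=\inf_{u\in\mathbb R^n}\Big\{f(u)+\lambda\,\omega\Big(\frac{G(x)-u}{\lambda}\Big)\Big\}\qquad(\lambda>0).\tag{1}$$

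These functions epi-converge to $\phi$ as $\lambda\downarrow0$. To pass to the limit in stationarity conditions one also needs *gradient consistency* (see Chen [8] and [6]),

$$\operatorname*{Lim\,sup}_{x\to\bar x,\ \lambda\downarrow0}\nabla\phi_\lambda(x)=\partial\phi(\bar x),\tag{2}$$

or, better, convergence of the graphs of $\nabla\phi_\lambda$ to the graph of $\partial\phi$.

When $G$ is the identity, graph convergence is part of the main smoothing theorem of Burke and Hoheisel [7, Theorem 3.10], which rests on Attouch's theorem [3]. Using the work of Poliquin [16], they extend it to composite functions, locally around $\bar x$ [7, Theorem 5.9]. The extension assumes that $\omega(0)\le0$, that $G$ is $C^{1,1}$ at $\bar x$, and that the *basic constraint qualification* (BCQ)

$$N_{\operatorname{dom}f}(G(\bar x))\cap\ker G'(\bar x)^T=\{0\}\tag{3}$$

holds.

Neighboring results do without BCQ. Ioffe and Outrata [11] and Mohammadi, Mordukhovich and Sarabi [14] obtain the chain rule from linear error bounds, that is, from metric subregularity. For nonlinear programs with $C^{1,1}$ constraints, Andreani, Haeser, Prado and Secchin [1] show that the linear error bound is the weakest qualification that keeps the multipliers of a safeguarded augmented Lagrangian method bounded. Royset [18] proves graph convergence of primal-dual optimality mappings, which yields stationarity when the multipliers have a cluster point. Davis and Drusvyatskiy [9] estimate distances between subdifferential graphs of weakly convex functions that are uniformly close.

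The purpose of this paper is to show that graph convergence does not require the existence of multipliers, and to determine exactly which error bounds guarantee it. Suppose that $G'$ has modulus of continuity $\mu$ and that $\operatorname{epi}\phi$ satisfies an error bound with modulus $\psi$, in the sense of Definition 3.2. Two conditions turn out to be decisive. The first is

$$\eta(r):=\frac{\psi(r\mu(r))}{r}\to0\qquad(r\downarrow0).\tag{4}$$

It says that the error made by linearizing $G$ on a ball of radius $r$ can be repaired by a step of length $o(r)$. The second is that the kernel be *round*, meaning that the angle between $z$ and $\nabla\omega(z)$ stays away from $\pi/2$ for large $z$. Together, these conditions are necessary and sufficient for local convergence of $\operatorname{gph}\nabla\phi_\lambda$ to $\operatorname{cl}\operatorname{gph}\partial\phi$ for all pairs $(f,G)$ with the given moduli (Theorem 3.10). For $C^{1,1}$ maps, (4) reads $\psi(t)=o(\sqrt t)$, whereas BCQ yields $\psi(t)=t$. For merely $C^1$ maps, (4) still admits every linear error bound.

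The paper is organized as follows. Section 2 collects the tools from variational analysis. Section 3 proves the convergence theorem and the necessity of its two conditions. Section 4 gives criteria for roundness and for the error bound. Section 5 determines the rate for the Moreau envelope under Hölder moduli. Section 6 treats arbitrary kernels and recovers the graph convergence statements of [7]. Section 7 contains final remarks.

*Notation:* Norms are Euclidean, $B_r(x)$ is the open ball of radius $r$ around $x$, and $\mathbb B$ is the closed unit ball. The indicator function of a convex set $D$ is $\delta_D$, and its normal cone is $N_D$. By $\lambda_k\downarrow0$ we mean $0<\lambda_k\to0$. The letter $C$ denotes constants whose value may change.

## 2 Preliminaries

We follow the terminology of [17]. The class of proper, lower semicontinuous (lsc), convex functions on $\mathbb R^n$ is denoted by $\Gamma$. Each of them has an affine minorant.

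For an lsc function $h$ and $x\in\operatorname{dom}h$, the *regular subdifferential* $\hat\partial h(x)$ consists of all $v$ with
$$h(\xi)\ge h(x)+\langle v,\xi-x\rangle+o(\|\xi-x\|).$$
The *limiting subdifferential* $\partial h(x)$ consists of all limits of $v^k\in\hat\partial h(x^k)$ with $x^k\to x$ and $h(x^k)\to h(x)$. Both sets are empty for $x\notin\operatorname{dom}h$, and their graphs have the same closure.

A *kernel* is a convex differentiable function $\omega:\mathbb R^n\to\mathbb R$ that is supercoercive, i.e., $\omega(z)/\|z\|\to+\infty$ as $\|z\|\to\infty$. Its gradient is continuous. It is also surjective, since $\omega-\langle y,\cdot\rangle$ has a minimizer for every $y$. By convexity,

$$\|\nabla\omega(z)\|\ge\frac{\langle\nabla\omega(z),z\rangle}{\|z\|}\ge\frac{\omega(z)-\omega(0)}{\|z\|}\to+\infty\qquad(\|z\|\to\infty).\tag{5}$$

We put $\omega_\lambda:=\lambda\omega(\cdot/\lambda)$ and $(f\#\omega_\lambda)(w):=\inf_u\{f(u)+\omega_\lambda(w-u)\}$.

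**Theorem 2.1** [7, Proposition 3.6 and Theorem 3.10] *Let $f\in\Gamma$ and let $\omega$ be a kernel. Then $f\#\omega_\lambda$ is finite and continuously differentiable, and it epi-converges to $f$ as $\lambda\downarrow0$. The infimum defining $(f\#\omega_\lambda)(w)$ is attained, and $u$ is a minimizer if and only if $\nabla\omega((w-u)/\lambda)\in\partial f(u)$. In that case $\nabla(f\#\omega_\lambda)(w)=\nabla\omega((w-u)/\lambda)$.*

From now on $f\in\Gamma$, the map $G:\mathbb R^p\to\mathbb R^n$ is $C^1$, $\phi=f\circ G$, and $\phi_\lambda=(f\#\omega_\lambda)\circ G$ for a kernel $\omega$. We call $(u,d,y)$ a *triple at* $(x,\lambda)$ if
$$d=G(x)-u,\qquad y=\nabla\omega(d/\lambda)\in\partial f(u).$$
By Theorem 2.1 triples exist, and each of them satisfies

$$\phi_\lambda(x)=f(u)+\omega_\lambda(d),\qquad\nabla\phi_\lambda(x)=G'(x)^Ty.\tag{6}$$

For an open set $U\subset\mathbb R^p$ we write "$\operatorname{gph}\nabla\phi_\lambda\to A$ on $U$" if, for every $\lambda_k\downarrow0$, the inner and outer Painlevé–Kuratowski limits of $\operatorname{gph}\nabla\phi_{\lambda_k}$ both agree with $A$ inside $U\times\mathbb R^p$.

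One half of graph convergence needs no qualification. This is well known (cf. [17, Corollary 8.47] and [6, Lemma 3.4]), and we include the short argument.

**Lemma 2.2** *The functions $\phi_\lambda$ converge to $\phi$ epigraphically and pointwise. For every $\lambda_k\downarrow0$,*
$$\operatorname{cl}\operatorname{gph}\partial\phi\subset\operatorname*{Lim\,inf}_{k\to\infty}\operatorname{gph}\nabla\phi_{\lambda_k}.$$

*Proof* Theorem 2.1 gives $\liminf_k\phi_{\lambda_k}(x^k)\ge\phi(x)$ whenever $x^k\to x$. Since $\phi_\lambda\le\phi+\lambda\omega(0)$, the first assertion follows.

Let $v\in\hat\partial\phi(x)$. By [17, Proposition 8.5] there is a function $h$, of class $C^1$ near $x$, such that $\nabla h(x)=v$ and $x$ is the only minimizer of $\phi-h$ over some closed ball around $x$. Let $x^k$ minimize $\phi_{\lambda_k}-h$ over this ball. By the first assertion every cluster point of $\{x^k\}$ minimizes $\phi-h$ there, so $x^k\to x$. Hence, for large $k$, $\nabla\phi_{\lambda_k}(x^k)=\nabla h(x^k)\to v$. Since inner limits are closed, the inclusion follows. □

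The next lemma is a standard quadratic variant of Ekeland's principle [10].

**Lemma 2.3** *Let $h:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ be lsc, $x,v\in\mathbb R^p$ and $r,\Delta>0$. Suppose that $x'\in\operatorname{dom}h$ satisfies $\|x'-x\|\le r/4$ and*
$$h(\xi)\ge h(x')+\langle v,\xi-x'\rangle-\Delta\qquad\forall\,\xi\in x+r\mathbb B.$$
*Then there is $(\tilde x,\tilde v)\in\operatorname{gph}\hat\partial h$ with $\|\tilde x-x\|\le r$ and $\|\tilde v-v\|\le4\Delta/r$.*

*Proof* Let $\tilde x$ minimize $h(\xi)-\langle v,\xi\rangle+4\Delta r^{-2}\|\xi-x'\|^2$ over $x+r\mathbb B$. Comparison with $x'$ gives $\|\tilde x-x'\|\le r/2$, so $\tilde x$ is interior to the ball. Thus $\tilde v:=v-8\Delta r^{-2}(\tilde x-x')$ belongs to $\hat\partial h(\tilde x)$ and satisfies the estimate. □

Finally, a *modulus* is a continuous, concave, nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. By concavity,

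$$\psi(st)\ge s\psi(t)\quad(0\le s\le1),\qquad\psi(st)\le s\psi(t)\quad(s\ge1).\tag{7}$$

In particular, $t\le\psi(t)/\psi(1)$ for $t\in[0,1]$.

## 3 Error Bounds, Roundness, and Graph Convergence

We begin with the hypotheses on the kernel and on the data.

**Definition 3.1** A kernel $\omega$ is *round* if there are $c\in(0,1]$ and $R>0$ such that

$$\langle\nabla\omega(z),z\rangle\ge c\,\|\nabla\omega(z)\|\,\|z\|\qquad\text{whenever }\|z\|\ge R.\tag{8}$$

**Definition 3.2** Let $\mu$ and $\psi$ be moduli. The pair $(f,G)$ is of *type $(\mu,\psi)$* at $\bar x\in\operatorname{dom}\phi$ if there are $\kappa\ge1$ and $\delta>0$ such that

$$\|G'(x)-G'(\xi)\|\le\kappa\,\mu(\|x-\xi\|),\tag{9}$$

$$\operatorname{dist}\big((x,f(u)),\operatorname{epi}\phi\big)\le\kappa\,\psi(\|G(x)-u\|)\tag{10}$$

for all $x,\xi\in B_\delta(\bar x)$ and $u\in B_\delta(G(\bar x))\cap\operatorname{dom}f$.

Every $C^1$ map satisfies (9) for some modulus, because $G'$ is uniformly continuous on compact balls. We use (9) through the estimate

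$$\|G(\xi)-G(x)-G'(x)(\xi-x)\|\le\kappa\|\xi-x\|\,\mu(\|\xi-x\|).\tag{11}$$

Since $\operatorname{epi}\phi$ is closed, (10) provides a point $x'$ with

$$\|x'-x\|\le\kappa\psi(t),\qquad\phi(x')\le f(u)+\kappa\psi(t),\qquad\text{where }t=\|G(x)-u\|.\tag{12}$$

For $\psi(t)=t$, condition (10) is a version of the epigraphical subregularity of [11], required uniformly in the height $f(u)$. If $f$ is an indicator function, then (10) follows at once from the usual error bound

$$\operatorname{dist}(x,\operatorname{dom}\phi)\le\kappa\,\psi\big(\operatorname{dist}(G(x),\operatorname{dom}f)\big)\qquad\text{for all }x\text{ near }\bar x.\tag{13}$$

Further criteria are given in Section 4.

Our first lemma ensures that (10) can be applied to the minimizers in (1).

**Lemma 3.3** *Let $\omega$ be round, $\bar x\in\operatorname{dom}\phi$ and $t_0>0$. Then there are $\varepsilon,\lambda_0>0$ such that $\|d\|\le t_0$ for every triple $(u,d,y)$ at any $(x,\lambda)\in B_\varepsilon(\bar x)\times(0,\lambda_0]$.*

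*Proof* Otherwise there are $x^k\to\bar x$, $\lambda_k\downarrow0$ and corresponding triples with $\|d^k\|>t_0$. Then $\|d^k/\lambda_k\|\to\infty$, and $\|y^k\|\to\infty$ by (5). An affine minorant of $f$ gives $f(u^k)\ge-C(1+\|d^k\|)$. For large $k$, (8) therefore yields
$$\begin{aligned}\phi(\bar x)&\ge f(u^k)+\langle y^k,G(\bar x)-u^k\rangle\\&\ge-C(1+\|d^k\|)+\|y^k\|\big(c\|d^k\|-\|G(x^k)-G(\bar x)\|\big)\\&\ge-C+\|d^k\|\big(\tfrac c2\|y^k\|-C\big).\end{aligned}$$
The right-hand side tends to $+\infty$, a contradiction. □

The following proposition is the core of the paper. It allows the multiplier $y$ to be unbounded and controls only the product $\|y\|\,\|d\|$. This is enough to make $\nabla\phi_\lambda(x)$ an approximate subgradient of $\phi$ on a suitable ball. We put $\eta(0):=0$.

**Proposition 3.4** *Let $\omega$ be round, let $(f,G)$ be of type $(\mu,\psi)$ at $\bar x$, and assume (4). Then there are $K,\varepsilon,\lambda_0>0$ with the following property. Let $(u,d,y)$ be a triple at $(x,\lambda)\in B_\varepsilon(\bar x)\times(0,\lambda_0]$, put $v:=\nabla\phi_\lambda(x)$ and $t:=\|d\|$, and let $r\ge0$ be the solution of $r\mu(r)=t$. Then the following hold:*

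a) $\|y\|\,t\le K(1+\|v\|)\,\psi(t)$.

b) *There is $(\tilde x,\tilde v)\in\operatorname{gph}\hat\partial\phi$ with $\|\tilde x-x\|\le r$ and $\|\tilde v-v\|\le K(1+\|v\|)\,\eta(r)$.*

*Proof* Choose $\bar r\in(0,\delta/2)$ so small that $\kappa^2\eta\le c/4$ on $[0,\bar r]$ and $t_0:=\bar r\mu(\bar r)\le\min\{1,\delta/2\}$. Take $\varepsilon,\lambda_0$ from Lemma 3.3. Decrease $\varepsilon$ so that $\varepsilon\le\delta/2$ and $G(B_\varepsilon(\bar x))\subset B_{\delta/2}(G(\bar x))$. Then $r\le\bar r$, $x+r\mathbb B\subset B_\delta(\bar x)$ and $u\in B_\delta(G(\bar x))$.

The inequality $\phi(\xi)\ge f(u)+\langle y,G(\xi)-u\rangle$, together with (6) and (11), gives

$$\phi(\xi)\ge f(u)+\langle y,d\rangle+\langle v,\xi-x\rangle-\kappa\|y\|\,\|\xi-x\|\,\mu(\|\xi-x\|)\qquad\forall\,\xi\in B_\delta(\bar x).\tag{14}$$

If $t=0$, then (14) shows that $v\in\hat\partial\phi(x)$, and both assertions hold. Assume $t>0$.

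a) Take $x'$ as in (12). Since $\psi(t)=r\eta(r)$, we have $\|x'-x\|\le\kappa r\eta(r)\le r/4$, and hence
$$\kappa\|x'-x\|\,\mu(\|x'-x\|)\le\kappa^2\eta(r)\,r\mu(r)\le\tfrac c4\,t.$$
Inserting $\xi=x'$ in (14) and using (12), we obtain
$$\langle y,d\rangle\le\kappa(1+\|v\|)\psi(t)+\tfrac c4\|y\|\,t.$$
If $t/\lambda\ge R$, the left-hand side is at least $c\|y\|t$ by (8). If $t/\lambda<R$, then $\|y\|\le Y:=\max_{R\mathbb B}\|\nabla\omega\|$, and $t\le\psi(t)/\psi(1)$. In both cases a) holds with the constant $K_1:=\max\{2\kappa/c,\ Y/\psi(1)\}$.

b) For $\xi\in x+r\mathbb B$ we have
$$\phi(\xi)\ge f(u)+\langle v,\xi-x\rangle-(1+\kappa)\|y\|\,t\ge\phi(x')+\langle v,\xi-x'\rangle-\Delta,$$
where $\Delta:=(\kappa+(1+\kappa)K_1)(1+\|v\|)\psi(t)$. The first inequality comes from (14) and $r\mu(r)=t$, and the second from (12) and part a). As $\psi(t)/r=\eta(r)$, Lemma 2.3 proves b) with $K:=4(\kappa+(1+\kappa)K_1)\ge K_1$. □

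Set limits are always closed, while the graph of a limiting subdifferential need not be. The next lemma will give closedness. For a decreasing sequence $r_0>r_1>\cdots$ tending to $0$, put

$$\sigma:=\sum_{j=0}^\infty\sigma_j,\qquad\sigma_j:=\frac{\psi(r_{j+1}\mu(r_j))}{r_{j+1}}.\tag{15}$$

We call $(\mu,\psi)$ *summable* if $\sigma<\infty$ for some such sequence.

**Lemma 3.5** *Let $(f,G)$ be of type $(\mu,\psi)$ at $\bar x$. Then there are $K,\varepsilon>0$ such that, for every sequence as above with $r_0\le\varepsilon$ and $K\sigma\le1$,*
$$\phi(\xi)\ge\phi(x)+\langle v,\xi-x\rangle-K(1+\|v\|)\,\sigma r_0$$
*whenever $x\in B_\varepsilon(\bar x)$, $v\in\hat\partial\phi(x)$ and $\|\xi-x\|\le r_0$.*

*Proof* Put $K:=8\kappa^2$, and choose $\varepsilon\le\delta/3$ with $G(B_{3\varepsilon}(\bar x))\subset B_\delta(G(\bar x))$. We may assume $\xi\in\operatorname{dom}\phi$. Starting from $\xi^0:=\xi$, we construct points $\xi^j\in\operatorname{dom}\phi$ whose quotients
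$$w^j:=\frac{\xi^j-x}{r_j},\qquad\alpha_j:=\frac{\phi(\xi^j)-\phi(x)}{r_j}$$
satisfy

$$\|w^{j+1}-w^j\|\le K\sigma_j,\qquad\alpha_{j+1}\le\alpha_j+K\sigma_j.\tag{16}$$

Suppose that $\xi^0,\dots,\xi^j$ have been found. Then $\|w^j\|\le1+K\sigma\le2$, so $\xi^j\in B_{3\varepsilon}(\bar x)$. With $s:=r_{j+1}/r_j$, let
$$\hat\xi:=(1-s)x+s\xi^j=x+r_{j+1}w^j,\qquad u:=(1-s)G(x)+sG(\xi^j).$$
Convexity of $f$ gives $f(u)\le\phi(x)+r_{j+1}\alpha_j$. Applying (11) to $\hat\xi$ and to $\xi^j$, and then (7), we get
$$\|G(\hat\xi)-u\|\le2\kappa r_{j+1}\mu(2r_{j+1})+2\kappa s\,r_j\mu(2r_j)\le8\kappa\,r_{j+1}\mu(r_j).$$
By (12) and (7), there is $\xi^{j+1}$ with $\|\xi^{j+1}-\hat\xi\|\le Kr_{j+1}\sigma_j$ and $\phi(\xi^{j+1})\le f(u)+Kr_{j+1}\sigma_j$. This is (16).

Since $\|\xi^j-x\|\le2r_j\to0$ and $v\in\hat\partial\phi(x)$, summing (16) gives
$$0\le\liminf_{j\to\infty}\big(\alpha_j-\langle v,w^j\rangle\big)\le\alpha_0-\langle v,w^0\rangle+K(1+\|v\|)\sigma.$$
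Multiplication by $r_0$ completes the proof. □

We can now state the main convergence result.

**Theorem 3.6** *Let $\omega$ be a round kernel, let $(f,G)$ be of type $(\mu,\psi)$ at $\bar x$, and suppose that $\psi(r\mu(r))=o(r)$ as $r\downarrow0$. Then the following hold for all sufficiently small $\varepsilon>0$:*

a) $\operatorname{gph}\nabla\phi_\lambda\to\operatorname{cl}\operatorname{gph}\partial\phi$ *on $B_\varepsilon(\bar x)$.*

b) *If, in addition, $\phi$ is continuous relative to its domain or $(\mu,\psi)$ is summable, then*
$$\operatorname{gph}\nabla\phi_\lambda\to\operatorname{gph}\partial\phi\quad\text{on }B_\varepsilon(\bar x).$$
*In particular, gradient consistency (2) holds at every point of $B_\varepsilon(\bar x)$.*

*Proof* a) Let $\varepsilon$ be at most the radius in Proposition 3.4. By Lemma 2.2, only the outer limit needs attention. Let $\lambda_k\downarrow0$, $x^k\to x\in B_\varepsilon(\bar x)$ and $v^k:=\nabla\phi_{\lambda_k}(x^k)\to v$. Choose triples $(u^k,d^k,y^k)$ and put $t_k:=\|d^k\|$.

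We claim that $t_k\to0$. If $t_k\ge t_*>0$ along a subsequence, then $\|y^k\|\to\infty$ along it by (5). But Proposition 3.4 a) and (7) give $\|y^k\|\le K(1+\|v^k\|)\psi(t_*)/t_*$, a contradiction. Hence the solutions of $r\mu(r)=t_k$ tend to $0$. Proposition 3.4 b) and (4) now show that $(x,v)\in\operatorname{cl}\operatorname{gph}\partial\phi$.

b) Let $(x^k,v^k)\in\operatorname{gph}\hat\partial\phi$ converge to $(x,v)$ with $x\in B_\varepsilon(\bar x)$. It suffices to show that $x\in\operatorname{dom}\phi$ and $\phi(x^k)\to\phi(x)$, for then $v\in\partial\phi(x)$.

If $\phi$ is continuous relative to its domain, it is bounded on $B_\varepsilon(\bar x)\cap\operatorname{dom}\phi$ for small $\varepsilon$. Lower semicontinuity gives $x\in\operatorname{dom}\phi$, and continuity gives $\phi(x^k)\to\phi(x)$.

If $(\mu,\psi)$ is summable, discard finitely many terms of the sequence in (15) so that Lemma 3.5 applies to it, and let $\varepsilon\le r_0$. Applied to the tail starting at $r_J$, the lemma yields, for large $k$,
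$$\phi(x^k)\le\phi(\xi)+(1+2\|v^k\|)\,r_J\qquad\text{whenever }\|\xi-x^k\|\le r_J.$$
With $\xi=\bar x$ and $J=0$ we see that $\{\phi(x^k)\}$ is bounded above, so $x\in\operatorname{dom}\phi$. With $\xi=x$ we obtain $\limsup_k\phi(x^k)\le\phi(x)+(1+2\|v\|)r_J$ for every $J$. Since $\phi$ is lsc, $\phi(x^k)\to\phi(x)$. □

**Corollary 3.7** *Let $\omega$ be round and $\bar x\in\operatorname{dom}\phi$. Then $\operatorname{gph}\nabla\phi_\lambda\to\operatorname{gph}\partial\phi$ on a neighborhood of $\bar x$ in each of the following cases:*

a) *$G$ is $C^1$ and (10) holds with $\psi(t)=t$.*

b) *$G'$ is Hölder continuous near $\bar x$ with exponent $\theta\in(0,1]$, and (10) holds with $\psi(t)=t^\gamma$, where $\frac1{1+\theta}<\gamma\le1$.*

*Proof* In case a), take any modulus $\mu$ satisfying (9). Then $\eta=\mu$ and $\sigma_j=\mu(r_j)$, which is summable if $r_j$ decreases fast enough. In case b), $\eta(r)=r^{\gamma(1+\theta)-1}$, and $r_j=2^{-j}$ gives $\sigma<\infty$. □

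Let us compare this with [7, Theorem 5.9], which corresponds to $\theta=1$. BCQ implies (10) with $\gamma=1$ (Proposition 4.2), whereas Corollary 3.7 admits every $\gamma>1/2$. For $\psi(t)=t$, Proposition 3.4 a) bounds the multipliers, in the spirit of the result of [1] for nonlinear programs. For $\gamma<1$ no such bound is possible in general, since even the chain rule can fail (Example 4.3).

Roundness is not assumed in [7]. The next two results show that neither roundness nor (4) can be weakened in Theorem 3.6. In both, $p=2$, $\bar x=0$, and $f$ is the indicator of a polyhedral cone. Moreover, $\phi$ is independent of $x_2$ near the origin, and there are $x^k\to0$ and $\lambda_k\downarrow0$ with

$$\nabla\phi_{\lambda_k}(x^k)=(0,1).\tag{17}$$

All subgradients of $\phi$ near the origin then lie in $\mathbb R\times\{0\}$. Thus (2) and the conclusion of Theorem 3.6 a) both fail. We call such a pair $(f,G)$ a *counterexample for $\omega$*.

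**Proposition 3.8** *If the kernel $\omega$ is not round, then there is a counterexample for $\omega$ with $f=\delta_{\{0\}}$ and $G\in C^\infty$ that satisfies a linear error bound. It is of type $(\mu,\psi)$ at $0$ for all moduli $\mu,\psi$.*

*Proof* By (5) and the failure of (8), there are points $z^k$ with $\|z^k\|\to\infty$ such that $y^k:=\nabla\omega(z^k)$ satisfies
$$\|y^k\|\to\infty,\qquad\frac{\langle y^k,z^k\rangle}{\|y^k\|\,\|z^k\|}\to0.$$
We may assume $z^k/\|z^k\|\to e$. Then the vectors
$$a^k:=\frac{z^k}{\|z^k\|}-e,\qquad b^k:=-\frac{\langle y^k,e\rangle}{\|y^k\|^2}\,y^k,\qquad w^k:=\frac{y^k}{\|y^k\|^2}$$
tend to $0$. After passing to a subsequence and relabeling, $\|a^k\|+\|b^k\|+\|w^k\|\le4^{-k^2}$.

Let $s_k:=4^{-k}$, and let $\chi:\mathbb R\to[0,1]$ be a $C^\infty$ function with support in $(\frac12,\frac32)$ that equals $1$ near $1$. Define
$$G(x):=x_1e+\sum_{k\ge2}\chi(x_1/s_k)\,\big(s_ka^k+(x_1-s_k)b^k+x_2w^k\big).$$
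The terms of the series have disjoint supports. On bounded sets, the derivatives of order $m$ of the $k$th term are $O(4^{mk-k^2})$. Hence $G\in C^\infty$.

For $|x_2|\le1$, on the support of the $k$th term, its norm is at most $4^{-k^2}\le s_k/16\le|x_1|/8$. Thus $\|G(x)\|\ge|x_1|/2$ for $|x_2|\le1$, while $G(0,x_2)=0$. So near the origin $\phi$ is the indicator of the line $\{x_1=0\}$, and (13) holds with $\psi(t)=t$. As $G'$ is locally Lipschitz, (7) shows that the pair is of every type.

Finally, put $x^k:=(s_k,0)$ and $\lambda_k:=s_k/\|z^k\|$. Then $G(x^k)=\lambda_kz^k$, and the columns of $G'(x^k)$ are $e+b^k$ and $w^k$. Since $\phi_\lambda=\omega_\lambda\circ G$,
$$\nabla\phi_{\lambda_k}(x^k)=\big(\langle e+b^k,y^k\rangle,\ \langle w^k,y^k\rangle\big)=(0,1).\qquad\square$$

**Proposition 3.9** *Let $\mu,\psi$ be moduli that violate (4), and let $n\ge1$. Then there is a pair of type $(\mu,\psi)$ at $0$ that is a counterexample for every kernel on $\mathbb R^n$.*

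*Proof* Choose $\eta_0>0$ and $r_k\in(0,1]$ with $r_{k+1}\le r_k/4$ and $\eta(r_k)\ge\eta_0$, and put $t_k:=r_k\mu(r_k)$. Let $b$ be a $C^\infty$ function with support in $(-2,2)$ such that $b(s)=1-s^2$ on $[-1,1]$ and $b\le0$ elsewhere. With $e_1$ the first unit vector of $\mathbb R^n$, define
$$g(s):=\sum_kt_k\,b(s/r_k-4),\qquad G(x):=(1+x_2)\,g(x_1)\,e_1,\qquad f:=\delta_D,\quad D:=\{u\mid u_1\le0\}.$$

The $k$th term $g_k$ of $g$ is supported in $(2r_k,6r_k)$, and these intervals are disjoint. We have $|g_k'|\le C\mu(r_k)\to0$, so $g\in C^1$. By (7),
$$|g_k'(s)-g_k'(s')|\le C\mu(r_k)\min\{1,|s-s'|/r_k\}\le C\mu(|s-s'|).$$
At most two terms contribute to $g'(s)-g'(s')$. Hence $g'$ obeys an estimate of the same form, and (9) follows.

A point $x\in B_{1/2}(0)$ lies outside $\operatorname{dom}\phi$ exactly when $x_1\in(3r_k,5r_k)$ for some $k$. In particular, $\phi$ does not depend on $x_2$ there. For such a point let $s:=1-|x_1/r_k-4|\in(0,1]$. Then $\operatorname{dist}(x,\operatorname{dom}\phi)\le sr_k$ and $\operatorname{dist}(G(x),D)\ge st_k/2$. Since
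$$\psi(st_k/2)\ge\tfrac s2\,\psi(t_k)\ge\tfrac{\eta_0}2\,sr_k,$$
the bound (13) holds. So the pair is of type $(\mu,\psi)$ at $0$.

Now let $\omega$ be any kernel. Put $x^k:=(4r_k,0)$ and $y^k:=e_1/t_k$. Then $G(x^k)=t_ke_1$ and $G'(x^k)^Ty^k=(0,1)$. Choose $z^k$ with $\nabla\omega(z^k)=y^k$. From
$$\omega(2e_1)\ge\omega(z^k)+\langle y^k,2e_1-z^k\rangle\ge\min\omega+(2-z^k_1)/t_k$$
we get $z_1^k\ge1$ for large $k$. Therefore $\lambda_k:=t_k/z_1^k\downarrow0$. The point $u^k:=G(x^k)-\lambda_kz^k$ has first coordinate $0$, so $y^k\in N_D(u^k)$. Thus $(u^k,\lambda_kz^k,y^k)$ is a triple at $(x^k,\lambda_k)$, and (6) gives (17). □

Combining these results, we obtain the classification announced in the introduction.

**Theorem 3.10** *Let $\omega$ be a kernel on $\mathbb R^n$ and let $\mu,\psi$ be moduli. Then the following statements are equivalent:*

i) *$\omega$ is round and $\psi(r\mu(r))=o(r)$ as $r\downarrow0$.*

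ii) *For every $p$ and every pair $(f,G)$ of type $(\mu,\psi)$ at a point $\bar x\in\mathbb R^p$, we have $\operatorname{gph}\nabla\phi_\lambda\to\operatorname{cl}\operatorname{gph}\partial\phi$ on a neighborhood of $\bar x$.*

iii) *Gradient consistency (2) holds for every such pair in which $f$ is an indicator function.*

*Proof* Statement i) implies ii) and iii) by Theorem 3.6 a) and b), respectively. If i) fails, then Proposition 3.8 or 3.9 provides a pair that violates both ii) and iii). □

## 4 Criteria for Roundness and for the Error Bound

The hypotheses of Section 3 cover many familiar situations. We first consider kernels.

**Proposition 4.1** *A kernel $\omega$ is round in each of the following cases:*

a) *There are a nondecreasing function $\vartheta$ and $M\ge1$ such that $\vartheta(\|z\|)\le\omega(z)\le\vartheta(M\|z\|)$ for all large $\|z\|$.*

b) *$\omega(z)=\sum_{i=1}^n\vartheta(z_i)$, where $\vartheta$ is an even kernel on $\mathbb R$.*

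*Proof* Let $\|z\|$ be large and $y:=\nabla\omega(z)$, so that $y\neq0$ by (5).

a) The point $w:=\|z\|\,y/(M\|y\|)$ satisfies $\omega(w)\le\vartheta(\|z\|)\le\omega(z)$. By convexity, $\langle y,z\rangle\ge\langle y,w\rangle=\|y\|\,\|z\|/M$.

b) Since $\vartheta'$ is odd and nondecreasing,
$$\langle y,z\rangle=\sum_i|y_i|\,|z_i|\ge\max_i|y_i|\cdot\max_i|z_i|\ge\|y\|\,\|z\|/n.\qquad\square$$

Part a) covers all radial kernels. It also covers kernels lying between two positive multiples of $\|z\|^q$, $q>1$, for large $z$, and hence all strongly convex kernels with Lipschitz gradient. In contrast, $z_1^2+z_2^4$ is not round, as one sees along $z=(s^2,s)$ with $s\to\infty$.

Next we relate (10) to the usual qualification conditions. For $\psi(t)=t$, the hypotheses in part a) below are of the kind used in [14]. Part b) is the classical passage from BCQ to an error bound. We give its proof because we need uniformity in the height.

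**Proposition 4.2** *Let $\bar x\in\operatorname{dom}\phi$. Then the following hold:*

a) *If $f$ is Lipschitz continuous relative to its domain near $G(\bar x)$, then (13) implies (10), with the same modulus $\psi$ and possibly different constants.*

b) *BCQ at $\bar x$ implies (10) with $\psi(t)=t$.*

*Proof* Let $x$ be close to $\bar x$, let $u\in\operatorname{dom}f$ be close to $G(\bar x)$, and put $t:=\|G(x)-u\|\le1$. We may assume $t>0$.

a) By (13) there is $x'\in\operatorname{dom}\phi$ with $\|x'-x\|\le2\kappa\psi(t)$. The Lipschitz properties of $f$ and $G$ give
$$\phi(x')\le f(u)+C(t+\|x'-x\|)\le f(u)+C\psi(t).$$

b) Let $g(\xi,\alpha):=\operatorname{dist}((G(\xi),\alpha),\operatorname{epi}f)$. Where $g$ is positive, it is differentiable with gradient $(G'(\xi)^Tw,-s)$. Here $(w,-s)$ is the unit vector pointing to $(G(\xi),\alpha)$ from its projection onto $\operatorname{epi}f$. Thus $s\ge0$ and

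$$\langle w,u'-G(\xi)\rangle\le s\,(f(u')-\alpha)\qquad\forall\,u'\in\operatorname{dom}f.\tag{18}$$

We claim that there is $\tau>0$ such that $\|\nabla g(\xi,\alpha)\|>\tau$ whenever $\xi\in B_\tau(\bar x)$ and $0<g(\xi,\alpha)\le1$. Otherwise we find such points $(\xi^k,\alpha_k)$ with $\xi^k\to\bar x$, $s_k\to0$ and $w^k\to w$, where $\|w\|=1$ and $G'(\bar x)^Tw=0$. The $\alpha_k$ are bounded below, because $g(\xi^k,\alpha_k)\le1$ and $f$ has an affine minorant. Hence (18) gives $w\in N_{\operatorname{dom}f}(G(\bar x))$, contrary to (3).

Now $g(x,f(u))\le t$. A minimizer of $g+\tau\|\cdot-(x,f(u))\|$ therefore lies within $t/\tau$ of $(x,f(u))$, and $g\le t$ there. If $g$ were positive at this minimizer, its gradient would have norm at most $\tau$, contradicting the claim. So the minimizer belongs to $\operatorname{epi}\phi$. □

The following example satisfies our hypotheses, but no qualification condition that implies the chain rule.

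*Example 4.3* Let $1<q<2$ and
$$D:=\{(a,b)\in\mathbb R^2\mid|a|^q\le b\},\qquad f:=\delta_D,\qquad G:=(h,h^2),\qquad h(x):=\|x\|^2-1.$$
Near the unit sphere, $\phi$ is the indicator of the sphere. Since $(a,b)\mapsto|a|^q-b$ is locally Lipschitz, we have there
$$\operatorname{dist}(x,\operatorname{dom}\phi)^q\le|h(x)|^q\le2\big(|h(x)|^q-h(x)^2\big)\le C\operatorname{dist}(G(x),D).$$
Corollary 3.7 b) applies with $\theta=1$ and $\gamma=1/q$. Hence, for every round kernel, graph convergence holds around each point $\bar x$ of the sphere. Yet $G'(\bar x)^T\partial f(G(\bar x))=\{0\}$, while $\partial\phi(\bar x)=\mathbb R\bar x$. No nonzero subgradient has a multiplier.

## 5 Application to the Moreau Envelope

For the quadratic kernel and Hölder moduli, the estimates of Section 3 give an explicit rate. For $\theta=\gamma=1$ it is $\sqrt\lambda$, in line with the square-root estimate for weakly convex functions in [9, Theorem 5.1].

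**Theorem 5.1** *Let $\omega=\frac12\|\cdot\|^2$, $\mu(t)=t^\theta$ and $\psi(t)=t^\gamma$, where $\theta,\gamma\in(0,1]$ and $\gamma(1+\theta)>1$. Put*
$$\beta:=\frac{\gamma(1+\theta)-1}{(1+\theta)(2-\gamma)}.$$
*Then the following hold:*

a) *Let $(f,G)$ be of type $(\mu,\psi)$ at $\bar x$. There is $\varepsilon>0$ such that for every $\rho>0$ there are $K,\lambda_0>0$ for which*
$$\operatorname{gph}\nabla\phi_\lambda\cap W\subset\operatorname{gph}\partial\phi+K\lambda^\beta\mathbb B,\qquad\operatorname{gph}\partial\phi\cap W\subset\operatorname{gph}\nabla\phi_\lambda+K\lambda^\beta\mathbb B$$
*for all $\lambda\in(0,\lambda_0]$, where $W:=B_\varepsilon(\bar x)\times\rho\mathbb B$.*

b) *There is a pair of type $(\mu,\psi)$ for which $K\lambda^\beta$ cannot be replaced by $o(\lambda^\beta)$ in the first inclusion, for any $\varepsilon$ and $\rho$.*

*Proof* Let $\lambda\le1$, and put $q:=\gamma(1+\theta)\in(1,2]$, $\tau:=\lambda^{1/(2-\gamma)}$ and $r:=\tau^{1/(1+\theta)}$. Then
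$$\tau^2/\lambda=\tau^\gamma=r^q,\qquad r\le r^{q-1}=\lambda^\beta.$$
The constants $C$ below may depend on $\rho$, but not on $\lambda$ or on the point of $W$ considered.

a) For this kernel, a triple satisfies $\|y\|=t/\lambda$ with $t=\|d\|$. If $\|\nabla\phi_\lambda(x)\|\le\rho$, then Proposition 3.4 a) gives $t^2/\lambda\le Ct^\gamma$, so $t\le C\tau$. By Proposition 3.4 b), the point $(x,\nabla\phi_\lambda(x))$ lies within $C(r+r^{q-1})$ of $\operatorname{gph}\partial\phi$. This proves the first inclusion.

The right-hand side of the second inclusion is closed. It therefore suffices to treat $x\in B_\varepsilon(\bar x)$ and $v\in\hat\partial\phi(x)$ with $\|v\|\le\rho+1$. For $\xi'\ne x$, the sequence $r_j=2^{-j}\|\xi'-x\|$ has $\sigma$ equal to a fixed multiple of $\|\xi'-x\|^{q-1}$. Hence Lemma 3.5 provides $\varepsilon_1\in(0,1]$, independent of $\rho$, such that

$$\phi(\xi')\ge\phi(x)+\langle v,\xi'-x\rangle-C\|\xi'-x\|^q\qquad\text{if }x\in B_{\varepsilon_1}(\bar x),\ \|\xi'-x\|\le\varepsilon_1.\tag{19}$$

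Choose $t_0\in(0,\delta/2]$ with $\kappa t_0^\gamma\le\varepsilon_1/2$. Decrease $\varepsilon$ and $\lambda_0$ so that the conclusion of Lemma 3.3 holds on $B_{2\varepsilon}(\bar x)$ and
$$2\varepsilon\le\min\{\varepsilon_1,\delta\},\qquad G(B_{2\varepsilon}(\bar x))\subset B_{\delta/2}(G(\bar x)),\qquad r\le\varepsilon.$$
Let $\xi\in x+r\mathbb B$, let $(u,d,y)$ be a triple at $(\xi,\lambda)$, and put $t:=\|d\|$. Applying (12) to $\xi$ and $u$ gives a point $\xi'$ with $\|\xi'-x\|\le r+\kappa t^\gamma\le\varepsilon_1$. Since $(r+\kappa t^\gamma)^q\le4(r^q+\kappa t^\gamma)$, we infer from (12) and (19) that
$$\begin{aligned}\phi_\lambda(\xi)=f(u)+\frac{t^2}{2\lambda}&\ge\phi(x)+\langle v,\xi-x\rangle-C(r^q+t^\gamma)+\frac{t^2}{2\lambda}\\&\ge\phi_\lambda(x)+\langle v,\xi-x\rangle-Cr^q.\end{aligned}$$
The last step uses $\phi_\lambda\le\phi$ and the fact that $\sup_{t\ge0}\{Ct^\gamma-t^2/(2\lambda)\}$ is a constant multiple of $\tau^\gamma=r^q$. Lemma 2.3, with $h=\phi_\lambda$ and $x'=x$, yields a point of $\operatorname{gph}\nabla\phi_\lambda$ within $r+Cr^{q-1}$ of $(x,v)$.

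b) Let $p=1$, $n=2$, $\bar x=0$, $G(x):=(x,|x|^{1+\theta})$ and
$$f(a,b):=\begin{cases}-\big(\min\{b-|a|^{1+\theta},\ b/2\}\big)^\gamma&\text{if }b\ge|a|^{1+\theta},\\+\infty&\text{otherwise.}\end{cases}$$
The minimum is continuous, concave and nonnegative on the closed convex set $\operatorname{dom}f$, so $f\in\Gamma$. We have $\phi\equiv0$, and (9) holds. The function $b-|a|^{1+\theta}$ is locally Lipschitz and vanishes on the range of $G$. Hence $-f(u)\le C\|G(x)-u\|^\gamma$ locally, which is (10).

For $k>0$ let $m(k):=\min_{s\ge0}\{s^2/2-ks^\gamma\}$. This function is strictly decreasing, and $m(1)$ is attained at $s_*=\gamma^{1/(2-\gamma)}\le1$. From $f(a,b)\ge-(b/2)^\gamma$ on $\operatorname{dom}f$ we get
$$\phi_\lambda(0)\ge m(2^{-\gamma})\,r^q.$$
On the other hand, $G(r)=(r,\tau)$, and the point $u=(r,(1+s_*)\tau)$ has $f(u)=-(s_*\tau)^\gamma$. Using it in (1) gives
$$\phi_\lambda(r)\le m(1)\,r^q.$$
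Put $c_0:=m(2^{-\gamma})-m(1)>0$. By the mean value theorem, $\phi_\lambda'\le-c_0\lambda^\beta$ somewhere in $(0,r)$. As $\phi_\lambda$ is even, $\phi_\lambda'(0)=0$, so $\phi'_\lambda(x_\lambda)=-c_0\lambda^\beta$ for some $x_\lambda\in(0,r)$. The points $(x_\lambda,\phi_\lambda'(x_\lambda))$ tend to the origin and have distance $c_0\lambda^\beta$ from $\operatorname{gph}\partial\phi=\mathbb R\times\{0\}$. □

## 6 Arbitrary Kernels

By Proposition 3.8, no error bound of the form (10) guarantees convergence for all kernels. We now give the condition that does. For $x\in\mathbb R^p$, let $S(x)$ be the set of all limits of $G'(x^k)^Ty^k$ along sequences with

$$x^k\to x,\qquad d^k\ne0,\qquad y^k\in\partial f(G(x^k)-d^k),\qquad\frac{\langle y^k,d^k\rangle}{\|d^k\|}\to+\infty.\tag{20}$$

Sequential conditions of this kind are familiar from cone-continuity [2], and the last requirement in (20) resembles the sign condition in pseudonormality [5].

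**Theorem 6.1** *Let $f\in\Gamma$ and let $G$ be $C^1$. Then the following hold:*

a) *For every $x\in\mathbb R^p$,*
$$\bigcup_{\omega\ \mathrm{kernel}}\ \operatorname*{Lim\,sup}_{\xi\to x,\ \lambda\downarrow0}\nabla\phi_\lambda(\xi)=\partial\phi(x)\cup S(x).$$

b) *Let $U$ be open. Then $\operatorname{gph}\nabla\phi_\lambda\to\operatorname{gph}\partial\phi$ on $U$ for every kernel if and only if $S(x)\subset\partial\phi(x)$ for all $x\in U$.*

c) *If BCQ holds at $\bar x\in\operatorname{dom}\phi$, then $S(x)=\emptyset$ for all $x$ near $\bar x$.*

*Proof* a) Let $\nabla\phi_{\lambda_k}(x^k)\to v$ for some kernel, with $x^k\to x$, $\lambda_k\downarrow0$ and triples $(u^k,d^k,y^k)$. If $\|d^k/\lambda_k\|\to\infty$, then $v\in S(x)$ by (5). Otherwise, along a subsequence, $u^k\to G(x)$ and $y^k$ converges to some $y$. The graph of $\partial f$ is closed, so $y\in\partial f(G(x))$. The subgradient inequality then gives $v=G'(x)^Ty\in\hat\partial\phi(x)$.

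Conversely, $\partial\phi(x)$ lies in the left-hand side by Lemma 2.2. Let $v\in S(x)$, take sequences as in (20), and put $e^k:=d^k/\|d^k\|$. We construct a kernel whose gradient equals $y^k$ at a distant point of the ray through $e^k$, for a subsequence of indices.

Start with $h_0:=0$, $T_0:=1$ and $k_0:=0$. Suppose that $h_{j-1}\ge0$ is convex and globally Lipschitz with constant $L$. Choose $k_j>k_{j-1}$ with $\langle y^{k_j},e^{k_j}\rangle>L$, and an affine function $\ell_j$ with gradient $y^{k_j}$ that is nonpositive on $T_{j-1}\mathbb B$. For sufficiently large $R_j\ge j\|d^{k_j}\|$ we have $\ell_j>h_{j-1}$ on $R_je^{k_j}+2\mathbb B$. Set
$$T_j:=T_{j-1}+R_j+2,\qquad h_j:=\max\{h_{j-1},\ \ell_j,\ j(\|\cdot\|-T_j)\}.$$
Then $h_j=h_{j-1}$ on $T_{j-1}\mathbb B$, and $h_j=\ell_j$ on $R_je^{k_j}+2\mathbb B\subset T_j\mathbb B$.

It follows that $h:=\sup_jh_j$ is finite, convex and supercoercive, and equals $\ell_j$ on $R_je^{k_j}+2\mathbb B$. Let $\omega$ be the integral convolution of $h$ with a smooth probability density supported in $\mathbb B$. This is a kernel with $\nabla\omega(R_je^{k_j})=y^{k_j}$. For $\lambda_j:=\|d^{k_j}\|/R_j\le1/j$, formula (6) gives $\nabla\phi_{\lambda_j}(x^{k_j})=G'(x^{k_j})^Ty^{k_j}\to v$.

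b) This follows from a) and Lemma 2.2.

c) Consider the cones
$$N(x):=\{w\in\ker G'(x)^T\mid\langle w,u-G(x)\rangle\le0\ \ \forall\,u\in\operatorname{dom}f\}.$$
The mapping $N$ has closed graph, and $N(\bar x)=\{0\}$ by (3). By compactness of the unit sphere, $N(x)=\{0\}$ for all $x$ near $\bar x$.

Suppose that $S(x)\ne\emptyset$, with sequences as in (20). For $u\in\operatorname{dom}f$ and large $k$, the subgradient inequality and an affine minorant of $f$ give
$$\langle y^k,u-G(x^k)\rangle\le f(u)+C(1+\|d^k\|)-\langle y^k,d^k\rangle\le f(u)+C.$$
Since $\|y^k\|\to\infty$ and $G'(x^k)^Ty^k$ is bounded, every cluster point of $y^k/\|y^k\|$ is a unit vector in $N(x)$. This is impossible for $x$ near $\bar x$. □

The normalization argument in c) is the usual one under BCQ, cf. [6, Theorem 5.7]. Parts b) and c) recover the graph convergence in [7, Theorem 5.9] for every kernel, without the assumptions $G\in C^{1,1}$ and $\omega(0)\le0$. When $G$ is the identity, $S(x)$ is empty for every $x$, and b) reduces to the graph convergence in [7, Theorem 3.10 d)].

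## 7 Final Remarks

We have determined which kernels and which error bounds guarantee graph convergence of infimal convolution smoothing for convex-composite functions. The main step, Proposition 3.4, compares a smoothed gradient with a subgradient of $\phi$ at a nearby point and never passes to a limit of multipliers. For this reason, with round kernels and $C^{1,1}$ maps, the result reaches beyond metric subregularity to every error bound exponent greater than $1/2$.

The necessity in Theorem 3.10 and the optimality in Theorem 5.1 concern the whole class of pairs of a given type. An individual pair may behave better. For example, if $G$ is affine and $\phi$ is proper, then Lemma 2.2 and Attouch's theorem give graph convergence for every kernel. For an individual pair, Theorem 6.1 is an exact criterion for convergence with all kernels. We have removed the closure in Theorem 3.6 a) only under the hypotheses of part b), and we have computed the optimal rate only for the quadratic kernel.
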